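# A COST-INDEPENDENT BOUND ON PRICE MOVEMENT IN RELAXATION METHODS FOR CONVEX NETWORK FLOW PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study dual relaxation for network flow problems with arbitrary convex arc costs whose conjugates are real valued. A relaxation step may change one price or several, provided each price moves against the deficit of its node and does not overshoot. We prove that the total price movement in any sequence of such steps is at most $C_n$ times the distance between the first and last price vectors, where $C_n$ depends only on the number of nodes. Nothing is assumed about the order of relaxation, differentiability, curvature, or the existence of solutions. The constant is obtained by compactness and is not explicit. It must grow at least exponentially, and no such constant exists for nonseparable submodular dual costs. We also show that the multiple node method of Bertsekas, Hosein and Tseng can converge to a nonoptimal point when its tolerance $\varepsilon$ is zero. For feasible problems on directed graphs we give a method with no tolerance whose flows converge geometrically, at a rate depending only on $n$.

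**Key words.** network flow, relaxation methods, coordinate descent, path length, nondifferentiable optimization

## 1. Introduction

Consider a network with $n$ nodes and incidence matrix $E$, and the problem

$$\text{minimize } f(x)=\sum_j f_j(x_j)\quad\text{subject to } Ex=0. \tag{1}$$

Here $x_j$ is the *flow* of arc $j$, and $d=Ex$ is the vector of node *deficits*. Two assumptions are in force throughout.

*Assumption A.* Each column of $E$ has one or two nonzero entries, and these equal $\pm1$.

*Assumption B.* Each $f_j$ is convex and lower semicontinuous, and its conjugate $g_j$ is real valued.

Assumption A covers directed and bidirected graphs. A vector $p$ of node *prices* determines the arc *tensions* $t(p)=E^Tp$, and the dual problem is to minimize

$$q(p)=\sum_j g_j(t_j(p)). \tag{2}$$

We say that $x$ and $p$ satisfy *complementary slackness* (CS) if $x_j\in\partial g_j(t_j(p))$ for all $j$. The deficit vectors of these flows are the subgradients of $q$ at $p$. We write $\|\cdot\|$ for the maximum norm, in which diameters are measured, and $|\cdot|_1$, $|\cdot|_2$ for the $\ell_1$ and Euclidean norms.

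Relaxation methods lower prices where the deficit is positive and raise them where it is negative. We call a change from $p$ to $p'$ a *relaxation step* if there are points of the segment $[p,p']$, arbitrarily close or equal to $p'$, at which $q$ has a subgradient $d$ with

$$(p_i'-p_i)\,d_i<0\quad\text{whenever } p_i'\ne p_i. \tag{3}$$

When only one price changes, this means that $q$ is strictly decreasing along the segment. The Gauss–Seidel iteration of Bertsekas, Hosein and Tseng [1, §2] is of this kind under their no-overshoot condition (19). So are the coordinate updates of matrix scaling and matrix balancing.

For strictly convex $f_j$, it is shown in [1] that the flows converge whenever every node is relaxed infinitely often. Under the no-overshoot condition the prices converge as well, if a dual solution exists. The experiments in [1] show that the method slows down badly when the arc costs have very different curvatures. This raises the question of whether ill conditioning merely shortens the steps, or also makes the prices travel farther.

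Our main result (Proposition 4.2) is that the distance traveled is bounded independently of the costs. There is a constant $C_n$ such that every finite sequence of price vectors satisfies

$$\sum_{r<R}|p^{r+1}-p^r|_1\le C_n\big(\|p^R-p^0\|+P\big), \tag{4}$$

where $P$ is the total $\ell_1$ length of those steps that are not relaxation steps. In particular, if $P=0$ and $p^*$ is dual optimal, the prices travel at most $2C_n\|p^0-p^*\|$. The costs may be linear, strictly convex, or any mixture, and (4) holds even if (1) is infeasible.

Convergence of relaxation for strictly convex costs and general linear constraints is studied in [2]–[4]. The linear rate of Luo and Tseng [4] implies finite length, but it requires curvature assumptions and a nearly cyclic order, and it depends on the costs. Güntürk and Thao [5] prove finite length for projections onto subspaces in arbitrary order, which covers quadratic costs. Bauschke and Tung [6] extend this to polyhedral cones. Their constants depend on the sets. Chazelle's bounds for averaging systems [7] depend on a lower bound for the weights. Length bounds independent of the function are known for gradient curves [8], [9]. For coordinate descent no such bound holds in general: Bolte and Pauwels [10] give a smooth convex function in the plane on which the iterates do not converge.

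Section 2 develops a smoothing operation that preserves relaxation paths. It is the play operator of hysteresis theory [11], applied to each price. Section 3 analyzes limits of paths whose costs degenerate, using a nested pigeonhole argument in the spirit of Brown [12]. Section 4 deduces (4) by a variant of the mean width argument of Manselli and Pucci [8]. The proof gives no value for $C_n$, and it does not cover arc gains or general linear constraints.

Section 5 concerns the multiple node method of [1, §3]. That method is analyzed in [1] for a tolerance $\varepsilon>0$, but usually ran best with $\varepsilon=0$. We show that this choice can fail, and we give a convergent method that keeps CS exactly. Section 6 contains two examples that limit possible improvements of (4).

## 2. Strict paths and their smoothing

After merging parallel arcs and adding arcs with $g_j=0$, we may assume that the columns of $E$ are exactly the vectors $e_i$ and $e_i\pm e_k$, $i<k$. Thus $E$ depends only on $n$.

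In this section and the next, each $g_j$ is differentiable. We write $x_j(\cdot)=g_j'(\cdot)$ and $d(\cdot)=\nabla q(\cdot)$. Since each $x_j$ is nondecreasing, Assumption A gives, for $\sigma=\pm1$,

$$\sigma(z_i-p_i)=\|z-p\|\quad\Longrightarrow\quad \sigma d_i(z)\ge\sigma d_i(p). \tag{5}$$

A *path* is a continuous curve $p(\tau)$ made up of finitely many *moves*, each of which changes one price monotonically. Pauses are allowed. The path is *strict* if $\sigma d_i<0$ throughout every move of a node $i$ in a direction $\sigma$, end points included. A *swing* of a node is a maximal run of its moves in one direction, disregarding the moves of other nodes. We denote by $K_p(\varepsilon)$ the largest number of nonoverlapping time intervals on each of which $p$ has diameter at least $\varepsilon$.

A path $\pi$ is a *$w$-follower* of $p$ if $\|\pi-p\|\le w$ at all times, and $p_i-\pi_i=\sigma w$ whenever $\pi_i$ moves in direction $\sigma$. By (5), *a follower of a strict path is strict.* Also, a $w'$-follower of a $w$-follower is a $(w+w')$-follower.

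We now define a family of followers $p^w$, $w\ge0$, called the *smoothings* of $p$. Suppose every swing has length at least $2w$. Replace a swing from $c$ to $c'$ in direction $\sigma$ by one from $c+\sigma w$ to $c'-\sigma w$. The new price rests while the old one covers its first $2w$, and then trails it at distance $w$. This defines $p^w$ up to the first *critical width*, at which some swings vanish and their neighbors may merge. We continue from the resulting path in the same way, adding the widths.

Let $a(w)$ and $b(w)$ be the initial and final points of $p^w$. Let $\alpha_i(w)$ and $\beta_i(w)$ be the directions of the first and last moves of node $i$ in $p^w$, taken to be zero if the node does not move. Between critical widths,

$$a'(w)=\alpha(w),\qquad b'(w)=-\beta(w). \tag{6}$$

Between consecutive swings of $p_i^w$ the price $p_i$ changes by $2w$. Hence $p^w$ has at most $n(K_p(2w)+1)$ swings. This also bounds the number of critical widths above $w$.

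We need three preliminary results.

**PROPOSITION 2.1.** *Let a strict path go from $a$ to $b$, with first directions $\alpha$ and last directions $\beta$.*

(a) *We have $\alpha\cdot d(a)+\beta\cdot d(b)\le0$.*

(b) *If the path is not constant, and the first swing of every moving node has length at least $2h>0$, then $\|b-a\|>h$.*

*Proof.* Let $\gamma\in\{-1,0,1\}^n$ vanish at the nodes that never move. Let $\sigma_i(\tau)$ be minus the direction of the current or next move of node $i$, and let it be $\gamma_i$ when no move remains. The quantity

$$W=\sigma\cdot d(p)=\sum_j (E^T\sigma)_j\,x_j(t_j(p))$$

starts at $-\alpha\cdot d(a)$ and ends at $\gamma\cdot d(b)$.

While node $i$ moves, each incident tension moves in direction $-\sigma_ie_{ij}$, where $e_{ij}$ is the entry of $E$. By Assumption A, $(E^T\sigma)_j\sigma_ie_{ij}\ge0$. So no term of the sum increases during a move. The sign $\sigma_i$ changes only at the end of a swing, where $\sigma_id_i>0$, and each change strictly decreases $W$. Taking $\gamma=\beta$ gives (a).

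For (b), suppose $\|b-a\|\le h$, and take $\gamma=-\alpha$. Every moving node then has at least two swings, so some sign changes. Consider an arc with $c=(E^T\alpha)_j\ne0$. Until one of its end nodes completes its first swing, its coefficient in $W$ is $-c$. During that time its tension moves in the direction of $c$ by at least $2h\ge|c|h$. Counting these decreases of $W$, we obtain

$$-\alpha\cdot d(b)<-\alpha\cdot d(a+h\alpha).$$

On the other hand, such an arc has $|c|$ moving end nodes, so $|t_j(b)-t_j(a)|\le|c|h$. Monotonicity of $x_j$ then gives $\alpha\cdot d(b)\le\alpha\cdot d(a+h\alpha)$, a contradiction. QED

**PROPOSITION 2.2.** (a) *Suppose $(b_i-a_i)d_i(b)<0$ whenever $b_i\ne a_i$. Then $a$ is joined to $b$ by a coordinatewise monotone polygonal curve with at most $n$ sides. Each side has a direction $v\in\{-1,0,1\}^n$, and $v_id_i<0$ on the whole side whenever $v_i\ne0$.*

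(b) *If a strict path has diameter at most $w$, where $w>0$, then the end points $a,b$ of any $w$-follower satisfy the hypothesis of* (a).

*Proof.* (a) Write $b_i-a_i=\alpha_i\ell_i$ with $\alpha_i=\pm1$ and $\ell_i\ge0$. Put $z_i(\theta)=b_i-\alpha_i\min\{\ell_i,\theta\}$, and let $\theta$ decrease from $\max_i\ell_i$ to zero. A moving node satisfies $\alpha_i(b_i-z_i)=\|b-z\|$. By (5), $\alpha_id_i(z)\le\alpha_id_i(b)<0$.

(b) Each price of the follower is monotone, since a reversal requires the original price to change by $2w$. If it moves in direction $\sigma$, then $\sigma(p_i-b_i)\le w$ at all times, with equality at the end of its last move. The diameter bound then gives $\sigma(p_i-b_i)\ge0$ at all times. For the other nodes $|p_i-b_i|\le w$ by definition. Thus $\|p-b\|\le w$ throughout. At the end of the follower's last move of node $i$, (5) yields $\sigma d_i(b)\le\sigma d_i(p)<0$. QED

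**PROPOSITION 2.3.** *There is a constant $c$, depending only on $n$, such that $K_p(\varepsilon)\le(2/\varepsilon)^c$ for every strict path of diameter at most $1$ and every $\varepsilon\in(0,1]$.*

*Proof.* We use induction on the number $\ell$ of moving nodes, the case $\ell=0$ being trivial. A *round* of $p^w$ is a time interval in which each of these $\ell$ nodes moves in both directions. Let $\rho(w)$ be the largest number of nonoverlapping rounds. It is finite and nonincreasing in $w$.

We first show that, for $0<s\le1$,

$$K_{p^w}(s)\le(\rho(w)+1)(2/s)^{c_1}. \tag{7}$$

Cut $p^w$ greedily into maximal pieces that are not rounds. There are at most $2\rho(w)+1$ pieces. On each piece one of the $\ell$ prices is monotone, so the piece splits into at most $4/s+1$ parts on which that price varies by at most $s/4$. Smoothing a part with width $s/8$ makes that price constant and changes diameters by at most $s/4$. The induction hypothesis now gives (7).

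Next we show that

$$\rho(w)\le2\rho(w+2s)\quad\Longrightarrow\quad\rho(w+2s)\le(2/s)^{c_2}. \tag{8}$$

Put $\rho=\rho(w+2s)$, and assume $\rho\ge1$. By (7), $p^{w+s}$ has at most $M\rho$ swings, where $M$ is an integer bounded by a power of $2/s$. Divide $[w+s,w+2s]$ into $4M$ intervals of length $h=s/(4M)$. Over one of them, say $[w',w'+h]$, the number of swings drops by at most $\rho/4$. Every swing of $\pi=p^{w'}$ shorter than $2h$ vanishes or merges within this interval of widths. Hence at most $\rho/2$ swings of $\pi$ are that short.

Let $\tau_1<\dots<\tau_\rho$ be the starting times of nonoverlapping rounds of $\pi$. Counted from $\tau_k$, the second swing of each node begins in round $k$ and is complete by the end of round $k+1$, if there is one. Call $k$ *good* if all these second swings have length at least $2h$. At least $\rho/2$ indices are good.

For a good $k$, choose $\eta\in\{h/10,\dots,h/10^{n+1}\}$ so that no first swing counted from $\tau_k$ has length in $(\eta,10\eta)$. Let $k'\ge k+2$, and smooth the part of $\pi$ between $\tau_k$ and $\tau_{k'}$ with width $\eta$. First swings of length at most $\eta$ vanish. The result is therefore a nonconstant path whose first swings have length at least $8\eta$. By Proposition 2.1(b) its ends are more than $4\eta$ apart, so

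$$\|\pi(\tau_{k'})-\pi(\tau_k)\|>2\eta.$$

The good indices of one parity thus give at least $\rho/4$ points of a unit cube that are $h/10^{n+1}$ apart. This proves (8).

Finally, put $w_0=\varepsilon/4$, $s_k=s_02^{-k/c_2}$ and $w_{k+1}=w_k-2s_k$, with $s_0$ chosen so that $2\sum_ks_k=w_0$. If $\rho(w_0)>(2/s_0)^{c_2}$, repeated use of (8) gives $\rho(w_k)\ge2^k\rho(w_0)$ for all $k$. This is impossible because $\rho(0)$ is finite. So $\rho(w_0)$ is bounded by a power of $2/\varepsilon$. Since $K_p(\varepsilon)\le K_{p^{w_0}}(\varepsilon/2)$, the result follows from (7). QED

## 3. Limits of strict paths

By convexity, the displacement of a nonconstant strict path has negative inner product with the initial deficit vector. We will show that, for a sequence of paths, this remains true when the displacement is replaced by its limit. This is not a matter of continuity, because the deficits and flows may involve many different orders of magnitude.

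The first result limits the number of linear pieces that a curve can visit while the dual cost stays constant.

**PROPOSITION 3.1.** *For every finite set $V\subset\mathbb R^m$ there is a number $N$ with the following property. Let each coordinate axis be divided into open intervals by finitely many breakpoints. Let $\zeta_j$ take values in a totally ordered real vector space, be constant on each interval of axis $j$, and increase strictly from each interval to the next. Let $\Gamma$ be a polygonal curve with side directions in $V$, such that on each side with direction $v$,*

$$\sum_{j:\,v_j\ne0}v_j\zeta_j(t_j)=0 \tag{9}$$

*at all but finitely many points $t$. Then each coordinate of $\Gamma$ meets at most $N$ intervals.*

*Proof.* Number the intervals and breakpoints of each axis consecutively, giving even numbers to the intervals. Every point then has an index vector in $\mathbb Z^m$. Along $\Gamma$ the index changes finitely many times, by at most one in each coordinate at a time.

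The *reach* of a subcurve is the largest distance, in the maximum norm, of its indices from its initial index. Its *pattern* records the parities of the initial index, together with the set of pairs (index minus initial index, direction) that occur on segments of positive length. Subcurves of reach $R$ have at most $\Pi(R)$ patterns, where $\Pi(R)$ depends only on $R$ and $V$.

A subcurve of reach at least $R+\Pi(R)$ contains $\Pi(R)+1$ subcurves of reach $R$ with distinct initial indices. To obtain them, start at successive values of a coordinate that attains the reach. Two of these subcurves have the same pattern.

Put $R_0=1$, $R_{k+1}=R_k+\Pi(R_k)$ and $L=3^m$. Suppose $A_L=\Gamma$ has reach at least $R_L$. For $k=L-1,\dots,0$, choose subcurves $A_k,B_k\subset A_{k+1}$ of reach $R_k$ that have the same pattern and whose initial indices differ by $\sigma^k\ne0$. For some $k<l$, the vectors $\sigma^k$ and $\sigma^l$ have the same signs in all coordinates.

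On each interval along which the $j$th coordinate of $A_l$ moves, let $\eta_j$ be the change in $\zeta_j$ caused by shifting the index by $\sigma_j^l$. It has the sign of $\sigma_j^l$. Subtracting (9) for $A_l$ from (9) for $B_l$ gives $\sum_jv_j\eta_j=0$ along $A_l$.

The initial points $t$ of $A_k$ and $t'$ of $B_k$ both lie on $A_l$. Hence

$$\sum_j\int_{t_j}^{t_j'}\eta_j=0.$$

But the $j$th term is positive if $\sigma_j^k\ne0$ and is zero otherwise. This contradiction shows that $\Gamma$ has reach less than $R_L$. QED

**PROPOSITION 3.2.** *For $k=1,2,\dots$, let $p^{(k)}$ be a strict path of diameter $1$ starting at the origin, for costs that may depend on $k$. Let $d^{(k)}$ be the corresponding deficit vector at the origin. If the final points of the paths converge to $u$, then $d^{(k)}\cdot u<0$ for all large $k$.*

*Proof.* Suppose not, and pass to a subsequence on which $d^{(k)}\cdot u\ge0$.

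By Proposition 2.3, for each $i\ge1$ every path can be cut into a number of pieces, bounded independently of $k$, of diameter at most $2^{-i}$. Let $\phi_i$ be a parametrization by $[0,1]$ that gives these pieces equal time. With $\sum_i2^{-i}\phi_i$ as time, the paths are equicontinuous. We may therefore assume that they converge uniformly to a curve $\bar p$ from $0$ to $u$.

Fix a nonprincipal ultrafilter on the indices $k$, and let $\mathbb F$ be the ordered field of real sequences modulo this ultrafilter. An element of $\mathbb F$ is *finite* if its modulus is bounded by an integer. In that case $\operatorname{st}$ denotes its real limit along the ultrafilter.

An additive subgroup $H\subset\mathbb F$ is *convex* if $|a|\le|b|$ and $b\in H$ imply $a\in H$. Then $H$ is a real subspace, and $\mathbb F/H$ is totally ordered. Any two convex subgroups are nested. The convex subgroup generated by a set consists of the elements bounded by an integer multiple of the modulus of some member of the set.

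*Step 1: approximating polygons.* Let $I=[\tau_1,\tau_2]$ be a time interval on which $\bar p$ is not constant. Let $T_j^I$ be the range of $t_j(\bar p)$ on $I$.

For each $k$, keep the flow function of arc $j$ on the range of $t_j(p^{(k)})$ over $I$, and extend it continuously by constants. The path remains strict on $I$. These functions define a nondecreasing map $x_j^I:\mathbb R\to\mathbb F$, constant on each of the two open half-lines outside $T_j^I$. Let $d^I$ be the associated deficit map.

For $I=[0,1]$ we drop the index $I$. Note that $x_j^I=x_j$ in the interior of $T_j^I$, and that our hypothesis reads $d(0)\cdot u\ge0$.

For real $w>0$, divide $I$ into finitely many intervals on which every path has diameter at most $w$. Smooth the restriction of $p^{(k)}$ to $I$ with width $w$, apply Proposition 2.2 on each interval, and take the limit along the ultrafilter. This gives a real polygonal curve $\Gamma_w$ with directions in $\{-1,0,1\}^n$. Its end points $a(w)$, $b(w)$ are within $w$ of $\bar p(\tau_1)$, $\bar p(\tau_2)$. Every point of $\bar p(I)$ is within $2w$ of a vertex.

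At each interior point $z$ of a side with direction $v$,

$$v\cdot d^I(z)=\sum_j(E^Tv)_j\,x_j^I(t_j(z))<0. \tag{10}$$

Indeed, each term is at most the corresponding term at the final point of that side before the limit is taken. Let $H_I$ be the convex subgroup generated by all the values (10), over all $w$.

We will also use Riemann sums. Given a finite real grid on each tension axis, let $\tilde x_j^I$ be equal on each grid interval to the value of $x_j^I$ at its midpoint. Put

$$S^I(z,z')=\sum_j\int_{t_j(z)}^{t_j(z')}\tilde x_j^I.$$

The grid is always taken to contain the limits of integration and the breakpoints introduced below. If it contains the tensions of all vertices of $\Gamma_w$, then

$$S^I(a(w),b(w))<0. \tag{11}$$

To see this, note that each term of (10) is nondecreasing along a side. All the midpoint values used on that side are therefore bounded above, term by term, by the values at one interior point near its end. Summing over the sides gives (11).

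By monotonicity we also have, for every grid,

$$S(0,u)\ge d(0)\cdot u\ge0. \tag{12}$$

*Step 2: removal of the large terms.* Along a side, the terms of (10) are nondecreasing and their sum stays in $H_I$. So each term is constant modulo $H_I$. Proposition 3.1 therefore applies to the tensions of $\Gamma_w$, with values in $\mathbb F/H_I$, and its bound does not depend on $w$. Letting $w\to0$, we find that each $x_j^I$ takes finitely many values modulo $H_I$.

Thus for any convex subgroup $H'\supset H_I$ there are decompositions

$$x_j^I=\zeta_j+\xi_j, \tag{13}$$

where $\zeta_j$ is a step function with finitely many breakpoints, and $\xi_j$ has values in $H'$ away from the breakpoints. We count the ends of $T_j^I$ as breakpoints.

Given any such decomposition, put

$$Q(z)=\sum_j\int_0^{t_j(z)}\zeta_j=\zeta\cdot\lambda(z).$$

Here $\zeta$ is the vector of step values, and $\lambda(z)$ is the real vector of signed lengths over which they are integrated. The map $\lambda$ is continuous and piecewise linear.

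The real vectors $y$ with $\zeta\cdot y\in H'$ form a subspace $U$. By (10) and (13), increments of $\lambda$ along each $\Gamma_w$ lie in $U$. Since $U$ is closed, so do increments of $\lambda$ along $\bar p(I)$. Choosing a basis of $U$, we find $\delta_0\in H'$ with

$$|\zeta\cdot y|\le\delta_0\|y\|\qquad\forall y\in U. \tag{14}$$

*Step 3: the integrable case.* Take $H'=H_I$. Suppose there is a positive $\delta\in H_I$ such that each $\xi_j/\delta$ is finite and has a locally integrable standard part. Increasing $\delta$ if necessary, assume $\delta\ge\delta_0$. For pairs with $\lambda(z')-\lambda(z)\in U$, define the continuous real function

$$\Delta(z,z')=\operatorname{st}\frac{Q(z')-Q(z)}{\delta}+\sum_j\int_{t_j(z)}^{t_j(z')}\operatorname{st}\frac{\xi_j}{\delta}.$$

We claim that

$$\Delta(\bar p(\tau_1),\bar p(\tau_2))<0. \tag{15}$$

The number $\varphi(w)=\Delta(a(w),b(w))$ is the integral of the nonpositive function $\operatorname{st}(v\cdot d^I/\delta)$ along $\Gamma_w$. Since $\delta\in H_I$, this function is negative at an interior point of a side of some $\Gamma_{w_0}$. It is then negative on the earlier part of that side, so $\varphi(w_0)<0$.

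By Proposition 2.3, the number of critical widths above any positive number is bounded independently of $k$. Hence the limits $a(w)$, $b(w)$ are locally piecewise linear for $w>0$ and satisfy (6). It follows that $\varphi$ is locally absolutely continuous, with

$$\varphi'(w)=-\operatorname{st}\frac{\alpha\cdot d^I(a(w))+\beta\cdot d^I(b(w))}{\delta}\quad\text{a.e.}$$

If $(E^T\alpha)_j\ne0$, then $t_j(a(w))$ varies with nonzero speed. For almost every such $w$ it is therefore a continuity point of $\operatorname{st}(\xi_j/\delta)$ and is not a breakpoint. By monotonicity, $x_j^I(t_j(a(w)))$ then differs by an infinitesimal multiple of $\delta$ from the flow at the actual initial points of the smoothings. The same holds at the final points. Proposition 2.1(a) now gives $\varphi'\ge0$ almost everywhere. Thus $\varphi(0+)\le\varphi(w_0)<0$, which is (15).

*Step 4: barriers.* From now on fix a decomposition (13) for the whole interval $[0,1]$, with $H'=H$. Call one side of a breakpoint $\theta$ of arc $j$ a *barrier* if there is no positive $\delta\in H$ for which $\xi_j/\delta$ is finite, with integrable standard part, near $\theta$ on that side.

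The function $\xi_j$ is nondecreasing between breakpoints. This has two consequences.

(i) On a bounded interval that avoids a one-sided neighborhood of each barrier, the midpoint sums of $|\xi_j|$ are bounded by a fixed element of $H$, whatever the grid. Here we use that the midpoint value of a nonnegative monotone function is at most twice its mean.

(ii) Integrate $\xi_j$ from a fixed point toward a barrier. The oriented midpoint sum exceeds any prescribed element of $H$, once the integration comes close enough to $\theta$ and the grid is fine enough.

If there are no barriers, Step 3 applies to $[0,1]$. As the grid is refined, $\operatorname{st}(S(0,u)/\delta)$ tends to $\Delta(0,u)<0$, contradicting (12). So barriers exist.

For each barrier, let $s(\tau)$ be the distance of $t_j(\bar p(\tau))$ from $\theta$ when it lies on the barrier side, and zero otherwise. Since $x_j$ is constant on the half-lines outside $T_j$, each function $s$ takes both zero and positive values. Say that the barrier is *climbed* if $s$ is positive at some time and zero at a later time.

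If no barrier is climbed, then $s(0)=0<s(1)$ for all of them. The integration in $S(0,u)$ then passes every barrier in the direction away from its breakpoint. Since $Q(u)-Q(0)\in H$, facts (i) and (ii) give $S(0,u)<0$ for a fine grid. This again contradicts (12). It remains to show that no barrier can be climbed.

*Step 5: no barrier is climbed.* Suppose one is. Consider the times at which some function $s$ is positive that vanishes later. Among them choose $\tau_1$ with the largest number of positive functions $s$. Let $\tau_2$ be the first later time at which one of these vanishes. By maximality, the functions $s$ that vanish at $\tau_1$ vanish throughout $I=[\tau_1,\tau_2]$.

Define $\zeta_j^I=\zeta_j$ in the interior of $T_j^I$ and $\zeta_j^I=x_j^I$ outside. Let $Q^I$ be the corresponding integral. The remainder $\xi_j^I$ equals $\xi_j$ inside $T_j^I$ and is zero outside. Its only barriers are those first reached at time $\tau_2$, and there is at least one. Moreover,

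$$Q^I(\bar p(\tau_2))-Q^I(\bar p(\tau_1))=Q(\bar p(\tau_2))-Q(\bar p(\tau_1))\in H. \tag{16}$$

Suppose $H_I$ strictly contains $H$. Apply Step 3 to this decomposition with a positive $\delta\in H_I\setminus H$. Then $\operatorname{st}(\xi_j^I/\delta)=0$, and (16) makes the left side of (15) zero. This is a contradiction.

Otherwise $H_I\subset H$, and Step 2 applies on $I$ with $H'=H$. By (14), $|Q^I(b(w))-Q^I(a(w))|$ is bounded by one element of $H$ for all $w\le1$. As $w\to0$, the integration from $a(w)$ to $b(w)$ runs toward every barrier of $\xi^I$ and comes arbitrarily close to it, or passes it. By (i) and (ii), $S^I(a(w),b(w))>0$ for small $w$ and all sufficiently fine grids. This contradicts (11). QED

## 4. The bound on price movement

Proposition 3.2 implies that the whole future of a strict path lies in a uniformly pointed cone.

**PROPOSITION 4.1.** *There are a number $c>0$ and a finite set $Y$ of Euclidean unit vectors, depending only on $n$, such that the following hold for every strict path $p$ on an interval $[0,T]$.*

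(a) $\|p(T)-p(0)\|\ge c\operatorname{diam}p$.

(b) *For some $y\in Y$, we have $y\cdot(p(\tau)-p(0))\le-c\,|p(\tau)-p(0)|_2$ for all $\tau$.*

*Proof.* Translating and rescaling the prices, with the corresponding change of costs, preserves strictness and the deficits. If (a) failed for every $c$, we would obtain a sequence as in Proposition 3.2 with $u=0$. This is impossible.

For (b), consider the convex hull of the unit vectors in the directions of the nonzero displacements $p(\tau)-p(0)$. Suppose its distance from the origin tends to zero along a sequence of paths. By Carathéodory's theorem and compactness, along a subsequence there are $n+1$ such unit vectors for each path, with limits $u^0,\dots,u^n$ whose convex hull contains the origin.

Apply Proposition 3.2 to each of the $n+1$ sequences of initial subpaths, rescaled to diameter $1$. Their final points converge, along a further subsequence, to positive multiples of the $u^i$, by (a). We obtain $d^{(k)}\cdot u^i<0$ for all $i$ and all large $k$. This is a contradiction.

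So the distance is at least $2c$ for some $c>0$. Separation gives (b), with constant $2c$, for some unit vector. Take $Y$ to be a $c$-net of the unit sphere. QED

We can now prove the main result. Differentiability is no longer assumed.

**PROPOSITION 4.2.** *For every $n$ there is a constant $C_n$ with the following property. Under Assumptions A and B, let $p^0,\dots,p^R$ be any price vectors, and let $P$ be the sum of $|p^{r+1}-p^r|_1$ over the steps that are not relaxation steps. Then*

$$\sum_{r<R}|p^{r+1}-p^r|_1\le C_n\big(\|p^R-p^0\|+P\big).$$

*Proof.* First let the $g_j$ be differentiable, and consider a path consisting of strict moves and other coordinate moves, which we call *errors*. Parametrize it by arc length on $[0,L]$. Let $P(\tau)$ be the length of the errors up to time $\tau$, and put $P=P(L)$.

Fix $\tau$, and start a path $\pi$ at $p(\tau)$. At later times $\tau'$, move each $\pi_i$ only when this is needed to maintain

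$$|\pi_i(\tau')-p_i(\tau')|\le P(\tau')-P(\tau).$$

During an error the right side grows as fast as the price moves, so $\pi$ rests. During a strict move, (5) applies as it does for a follower. Thus $\pi$ is strict.

By Proposition 4.1(b), some $y\in Y$ satisfies

$$y\cdot(p(\tau')-p(\tau))\le\sqrt n\,(P(\tau')-P(\tau))\qquad\forall\tau'\ge\tau. \tag{17}$$

If $\tau$ is interior to a strict move, then $\pi$ initially coincides with $p$, so also $y\cdot\dot p(\tau)\le-c$.

For each $y\in Y$ define

$$h_y(\tau)=\max_{\tau'\ge\tau}\big\{y\cdot p(\tau')-\sqrt n\,P(\tau')\big\}.$$

This function is Lipschitz and nonincreasing, and it dominates $y\cdot p-\sqrt nP$. When (17) holds, the two functions agree at $\tau$, and so do their derivatives if they exist. Hence $\sum_yh_y'\le-c$ almost everywhere on the strict moves. Integration gives

$$c(L-P)\le|Y|\sqrt n\,(\operatorname{diam}p+P).$$

Proposition 4.1(a), applied to the path $\pi$ started at time zero, gives

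$$\operatorname{diam}p\le2P+\big(\|p(L)-p(0)\|+P\big)/c.$$

This proves the bound for such paths.

In the general case, choose differentiable convex functions $g_j^\mu$ converging to $g_j$ locally uniformly, and let $q^\mu$ be the resulting dual cost. For a relaxation step from $p$ to $p'$, choose a point $z$ near $p'$ and a subgradient $d$ at $z$ as in (3). The minimizer $z^\mu$ of

$$q^\mu(y)-d\cdot y+|y-z|_2^2$$

tends to $z$, and therefore $\nabla q^\mu(z^\mu)\to d$.

Proposition 2.2(a) thus applies to $q^\mu$, with $a=p+z^\mu-z$ and $b=z^\mu$, once the approximation is close enough. By continuity, each side of the resulting curve can be replaced by a fine staircase of strict moves. Join $p$ to $a$ and $b$ to $p'$ by errors, whose length can be made arbitrarily small. Treat all steps that are not relaxation steps as errors. The general bound follows by passing to the limit. QED

**COROLLARY 4.1.** *Let $\{p^r\}$ be an infinite sequence whose steps other than relaxation steps have finite total length $P$.*

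(a) *Either $\sum_r|p^{r+1}-p^r|_1<\infty$ or $\|p^r\|\to\infty$.*

(b) *If $p^*$ minimizes $q$, then $\sum_r|p^{r+1}-p^r|_1\le2C_n(\|p^0-p^*\|+P)$.*

(c) *Suppose $q$ is differentiable and $p^*$ minimizes it. Suppose the nodes are relaxed in a fixed cyclic order, each to the nearest zero of its deficit. Then no price changes by more than $2C_n\|p^0-p^*\|/k$ in the $k$th sweep.*

*Proof.* Part (a) follows by applying Proposition 4.2 along a bounded subsequence, if there is one.

For (b) it suffices to show that a relaxation step does not increase the distance to $p^*$; compare [1, Prop. 2.3]. Otherwise $\|z-p^*\|>\|p-p^*\|$ for a point $z$ with a subgradient $d$ as in (3). Let $v_i$ be the sign of $z_i-p_i^*$ at the nodes that attain $\|z-p^*\|$, and zero elsewhere. These nodes have moved in direction $v_i$, so $v\cdot d<0$. But whenever $(E^Tv)_j\ne0$, the difference $t_j(z)-t_j(p^*)$ is nonzero and has the same sign. Since $0\in\partial q(p^*)$, monotonicity gives $v\cdot d\ge0$, a contradiction.

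For (c), we check that each update is nonexpansive. Suppose $\|p-z\|\le w$, while the updated vectors satisfy $p_i'-z_i'>w$. Then $p_i$ rose or $z_i$ fell, and by symmetry we may assume the former. Just before reaching $p_i'$, node $i$ has negative deficit. By (5) that deficit is at least $d_i(z')=0$, a contradiction. The displacements of successive sweeps are therefore nonincreasing in norm, and (b) bounds their sum. QED

## 5. Relaxation without a tolerance

In this section $E$ is the incidence matrix of a directed graph, and (1) has a feasible flow of finite cost.

The method of [1, §3] selects a node with positive deficit and grows a set of nodes from it. It performs an exact line search as soon as its test shows that lowering the prices of this set is a descent direction. With $\varepsilon=0$ the test is exact, and CS holds at all times.

**PROPOSITION 5.1.** *There is a feasible problem with three nodes, three quadratic arcs and one linear arc, and a starting point, from which every run of that method with $\varepsilon=0$ converges to a nonoptimal price vector.*

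*Proof.* Give arcs $(1,0)$ and $(1,2)$ the cost $x^2/2$, and give arc $(2,0)$ the cost $(x-1)^2/2$. Add a second arc $(1,2)$ with zero cost and flow bounds $[0,1]$. With $p_0=0$,

$$q=\max\{p_1,p_2\}+\tfrac12\big(p_1^2+p_2^2+(p_1-p_2)^2\big).$$

Suppose the two prices are $2\theta$ and $\theta$, in either order, with $\theta>0$. The higher node has deficit $1+3\theta$, the lower node has deficit zero, and node $0$ has negative deficit. The method must select the higher node. Lowering that node alone is a descent direction, and the line search takes its price to $\theta/2$.

The situation repeats with $\theta$ halved, so the prices converge to the origin. But $q(0,0)=0$ and $q(-\frac12,-\frac12)=-\frac14$. QED

A tolerance is nevertheless unnecessary if the node sets are chosen differently. The following iteration takes its gap rule from the matrix scaling algorithm of Linial, Samorodnitsky and Wigderson [13]. The scaling methods of [14], [15] also avoid any dependence on curvature, but they do so by approximating the costs or relaxing CS.

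*Gap iteration.* Let $x$ and $p$ satisfy CS, with $d\ne0$.

*Step 1.* Choose $\sigma=\pm1$ so that $\max_i\sigma d_i=\|d\|$. Sort zero together with the positive numbers among the $\sigma d_i$. Let $\gamma$ be the largest gap between consecutive values, and let $S$ be the set of nodes above that gap.

*Step 2.* Move the prices of $S$ by a common amount, possibly zero, in direction $-\sigma$. Adjust the flows of the arcs across the cut monotonically, in the direction that reduces $\sigma\sum_{i\in S}d_i$, so as to keep CS. Stop when their total absolute change is $\gamma/2$.

Step 2 can be carried out. Since $\sigma\sum_{i\in S}d_i\ge\gamma$, feasibility implies that the cut flows can change by a total of at least $\gamma$ within their bounds. By Assumption B, following the graphs of the $\partial g_j$ attains every smaller total at a finite price change.

**PROPOSITION 5.2.** *For arbitrary costs satisfying Assumption B, the gap iteration either stops at an optimal pair or generates flows converging to an optimal flow $x^\infty$, with*

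$$|d^r|_2^2\le\Big(1-\frac1{2n^3}\Big)^r|d^0|_2^2,\qquad |x^r-x^\infty|_1\le2n^{3/2}|d^r|_2.$$

*If $q$ has a minimizer $p^*$, the prices converge to a minimizer and travel at most $2C_n\|p^0-p^*\|$.*

*Proof.* The numbers $\sigma d_i$ fall by a total of $\gamma/2$ on $S$ and rise by the same total off $S$. The two groups are initially at least $\gamma$ apart, so

$$|d^{r+1}|_2^2\le|d^r|_2^2-\gamma^2+2(\gamma/2)^2=|d^r|_2^2-\gamma^2/2.$$

Since $\gamma\ge\|d^r\|/n\ge|d^r|_2/n^{3/2}$, the first estimate follows. We also obtain

$$|x^{r+1}-x^r|_1=\gamma/2\le2n^{3/2}\big(|d^r|_2-|d^{r+1}|_2\big).$$

Summation gives the second estimate, and $Ex^\infty=0$.

Let $x^*$ be any feasible flow of finite cost, put $y=x^*-x^\infty$, and fix $\theta\in(0,1)$. If $y_j\ne0$ and $r$ is large, then $x_j^\infty+\theta y_j$ lies between $x_j^r$ and $x_j^*$. CS and convexity give

$$(1-\theta)\,t_j(p^r)\,y_j\le f_j(x_j^*)-f_j(x_j^\infty+\theta y_j).$$

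The left sides sum to zero because $Ey=0$. Letting $\theta\to0$ and using lower semicontinuity, we get $f(x^\infty)\le f(x^*)$.

Finally, $\sigma d_i\ge\gamma/2$ on $S$ at the end of each iteration, so every price change is a relaxation step. Corollary 4.1(b) applies, and the limiting prices satisfy CS with $x^\infty$. QED

## 6. Two limitations

The first example shows that $C_n$ cannot be polynomial in $n$. Exponentially long descents of this type are familiar in threshold networks [16].

**PROPOSITION 6.1.** *The constant of Proposition 4.2 satisfies $C_{4k+1}\ge2^k$. Exponential growth is necessary for directed graphs as well.*

*Proof.* On the edges of the unit cube,

$$p_ip_l=(p_i+p_l-1)^+,\qquad -p_ip_l=(p_i-p_l)^+-p_i.$$

So every multilinear quadratic function agrees on these edges with a function of the form (2), and its improving flips are relaxation steps.

Suppose a variable $A$ flips $T$ times in a sequence of improving flips. Add variables $b,c,c',e$, initially with $b=A$ and $c=c'=e=0$, and add the terms

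$$\epsilon\, b(1-2A)+\epsilon^2\big[c(1-2A+2b)+c'(1+2A-2b)\big]+\epsilon^3e(1-2c-2c').$$

For small $\epsilon$ the old flips remain improving. After each upward flip of $A$, the flips of $c,e,b,c,e$, in this order, are improving. After each downward flip the same holds with $c'$ in place of $c$. Thus $e$ flips $2T$ times. Starting from one variable and one flip, we obtain at least $2^k$ unit steps inside the unit cube of dimension $4k+1$.

To obtain a directed graph, add a node of fixed price zero and replace each node by two copies with prices $p_i$ and $-p_i$. Replace each arc by the two arcs that express its tension as a difference of these prices. The two copies of a node are not adjacent, so they can be moved one after the other. QED

For a directed graph, $q$ is convex, submodular, and unchanged when a constant is added to all prices. These properties account for the monotonicity (5). The second example shows that they are not enough for a length bound.

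**PROPOSITION 6.2.** *There is a function on $\mathbb R^3$ with these three properties such that, for every positive integer $R$, it decreases strictly along a sequence of $R(R+1)/2$ unit coordinate steps that starts within distance $R$ of a minimizer.*

*Proof.* Modulo constant vectors, $\mathbb Z^3$ is the triangular lattice, and its edges are unit coordinate steps. The level set $\max_ip_i-\min_ip_i=k$ is a hexagon with $k$ edges on each side. Going counterclockwise along each side, assign to its vertices the values

$$k^3+k,\quad k^3+k-1,\quad\dots,\quad k^3+1,\quad k^3+k.$$

Assign zero to the origin, and interpolate linearly on the triangles.

We check convexity across each edge. Across an edge of hexagon $k$, the cubic term has second difference $6k$, while the remaining term contributes at least $-2k$. Across an edge joining corners of hexagons $k$ and $k+1$, the corresponding numbers are $3k^2+3k+1$ and $-(2k+1)$. All other edges separate consecutive triangles in a strip between the sides of two hexagons. The increments along the bases of these triangles are $-1,\dots,-1,k-1,k$, which is nondecreasing, as convexity requires.

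The function is therefore convex. Being linear on the triangles of this lattice, it is L-convex in the sense of [17], and hence submodular.

From a corner of hexagon $k$, take $k-1$ steps counterclockwise and then one step to the adjacent corner of hexagon $k-1$. Every step decreases the function. Doing this for $k=R,\dots,1$ gives the required sequence. QED
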